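# The Limits of Theory-Independent Reductions from Safety to Predicate Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a template-based verifier can gain by changing the constraints it generates. Unno, Satake, Terauchi and Koskinen reduce the fixpoint logic μCLP to the constraint class pfwCSP, and their solver finds a solution whenever its linear templates contain one. We study safety of linear integer programs under all reductions that, like theirs, are *theory-independent*. Such a reduction is a fixed finite set of clauses that is sound in every structure and treats states and the initial, transition and error conditions as opaque. It *certifies* a program if the clauses have a Presburger-definable solution, with well-foundedness witnessed by definable ranking functions.

We prove three lower bounds for these reductions. (1) For each $k\ge1$, some program is certified by Horn clauses relating $k+1$ states, but by no reduction without function variables whose unknown predicates relate at most $k$ states. (2) Some program is certified by non-Horn clauses with binary predicates, but by no Horn reduction of any arity. (3) A safe two-variable loop is certified by no reduction without function variables. With function variables and one well-founded predicate, the only remaining limit is computability: one reduction certifies a set of programs exactly when that set lies in a recursively enumerable set of safe programs.

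## 1 Introduction

Many verifiers are built from a proof rule and a constraint solver. The rule turns a program into clauses over unknown predicates, usually Constrained Horn Clauses (CHCs), and the solver searches for formulas that satisfy them [3, 10]. Unno, Satake, Terauchi and Koskinen [19] extend this design to the fixpoint logic μCLP. Their constraint class pfwCSP adds non-Horn clauses, function variables and well-founded predicates to CHCs.

Their framework has two guarantees. The reduction is sound and complete for *semantic* solutions, which are arbitrary relations and functions. The solver, based on stratified counterexample-guided inductive synthesis (CEGIS), is complete for solutions in its *linear templates*. A valid query can fall between the two. Whether it does depends on the reduction, because equisatisfiable clause sets can differ in having a linear solution [5, 6]. How far, then, can the combined guarantee be improved by choosing a better reduction?

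In this paper we answer this question for safety of linear integer programs. We consider all *rules*, that is, fixed clause sets that access the program only through its initial, transition and error conditions and through equality of states. The reduction of [19] yields one such rule, the inductive invariant rule. A rule *certifies* a program if its clauses have a solution in Presburger arithmetic. Section 3 gives the precise definitions.

The first part of the paper proves lower bounds against whole classes of rules. The second part shows that function variables remove these obstructions. Write $\mathsf{INV}$ for the programs certified by the invariant rule. Write $\mathsf{HORN}$, $\mathsf{FF}$ and $\mathsf{ALL}$ for those certified by some sound Horn rule, by some sound rule without function variables, and by some sound rule, respectively. We obtain

$$\mathsf{INV}\subsetneq\mathsf{HORN}\subsetneq\mathsf{FF}\subsetneq\mathsf{ALL}=\{\text{safe programs}\}.$$

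Both middle classes split into strict infinite hierarchies by arity. To our knowledge, earlier negative results on linear solutions concern a particular clause set or proof method. Ours hold for every sound rule of the given form, whatever the reason for its soundness.

The authors of [19] close by asking what the full class pfwCSP can offer. Our results show that non-Horn clauses and function variables each add proving power even for safety, where CHCs are semantically sufficient.

Section 2 introduces the separating programs and Section 3 defines rules. Section 4 proves the bounds for rules without function variables, and Section 5 the bound for Horn rules. Section 6 treats function variables. Section 7 discusses related work and Section 8 concludes.

## 2 Overview

Safety is the μCLP query $\forall s.\ \mathit{Init}(s)\Rightarrow \mathit{Safe}(s)$, where

$$\mathit{Safe}(s)=_\nu\neg \mathit{Bad}(s)\wedge\forall t.\ \mathit{Step}(s,t)\Rightarrow \mathit{Safe}(t).$$

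The reduction of [19, Section 5] turns it into the *invariant rule*:

$$\mathit{Init}(s)\Rightarrow X(s),\qquad X(s)\wedge \mathit{Step}(s,t)\Rightarrow X(t),\qquad X(s)\Rightarrow\neg \mathit{Bad}(s).$$

The following three examples require successively stronger rules.

### 2.1 Relating more states

The program $\mathsf{Dist}_k$ checks that multiplication by a power of two distributes over a sum.

```
assume(x0 + ... + xk == 0 && c0 == ... == ck);
while (c0 > 0) { x0 = 2*x0; c0--; }
...
while (ck > 0) { xk = 2*xk; ck--; }
assert(x0 + ... + xk == 0);
```

A rule that follows $k+1$ points of one execution can advance the loops together, and then linear equations suffice. We show that predicates over $k$ states never suffice without function variables, however many variables the clauses use.

### 2.2 Non-Horn clauses

The program $\mathsf{Grid}$ views the lowest $n$ bits of $x$ as a matrix with $w$ columns. It adds the entries modulo 2, first column by column and then row by row.

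```
assume(w >= 1); p = 0;
for (c = 0; c <= w; c++) {
  y = x; j = 0;
  for (i = 0; i < n; i++) {
    if (odd(y) && (c == j || c == w)) p = 1 - p;
    y = floor(y/2); j = (j+1 < w) ? j+1 : 0; } }
assert(p != 1);
```

A non-Horn rule with binary predicates expresses this double-counting argument. No Horn rule certifies the program. The proof pretends that a matrix with more rows than columns has exactly one nonzero block in every row and every column. A Horn rule cannot inspect enough of the matrix at once to refute this.

### 2.3 Function variables

The program $\mathsf{Pell}$ is safe because $x^2-2y^2$ starts positive and doubles at each step.

```
assume(x > 0 && y == 0);
while (nondet()) {
  if (nondet()) (x,y) = (2*x + 2*y, 2*y + x);
  else          (x,y) = (2*x - 2*y, 2*y - x); }
assert(x != 0);
```

No sound rule without function variables certifies it. We join a run from an initial state to a run into an error state, near the irrational direction $x/y=\sqrt2$. The faulty step can be put in many places, and the linear constraints of a proposed solution cannot tell where it is. The rule then accepts an unsafe system.

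## 3 Theory-Independent Reductions

### 3.1 Syntax

A *rule* is a pfwCSP over the background signature $\{\mathit{Init},\mathit{Step},\mathit{Bad},=\}$. Explicitly, it is a finite set of universally quantified clauses over this signature, predicate variables and function variables. Some predicate variables may be declared well-founded. Term variables range over states or Booleans. We display clauses as quantifier-free formulas, to be put in conjunctive normal form.

The *arity* of a rule is the largest number of state arguments of a predicate variable. A rule is *function-free* if it has no function variables. It is a *Horn rule* if it is function-free, declares nothing well-founded, and satisfies one of the following:

- every clause has at most one positive occurrence of a predicate variable (CHCs), or
- every clause has at most one negative occurrence of a predicate variable (co-CHCs).

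Background literals are unrestricted. Complementing all predicate variables exchanges the two cases.

### 3.2 Semantics

A *system* is a nonempty set of states with relations $\mathit{Init}$, $\mathit{Step}$ and $\mathit{Bad}$. It is *safe* if no finite $\mathit{Step}$-path leads from $\mathit{Init}$ to $\mathit{Bad}$. A *solution* of a rule on a system interprets its predicate and function variables so that all clauses and well-foundedness declarations hold. A rule is *sound* if it has solutions only on safe systems, and *complete* if it has one on every safe system.

A *program* is a system on some $\mathbb Z^d$, $d\ge1$, whose three relations are given as Boolean combinations of integer linear inequalities.

**Definition 3.1.** A rule *certifies* a program if it has a solution on it such that:

1. all predicates and functions are Presburger-definable, and
2. each well-founded predicate strictly decreases some Presburger-definable map into a lexicographically ordered $\mathbb N^m$.

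This includes every solution in the integer templates of [19, Section 6.2], and our lower bounds use this generous notion. Our upper bounds give *template solutions*. These use only Boolean combinations of integer linear inequalities, integer affine functions, and well-founded relations induced by one affine ranking function. By the relative completeness theorem of [19], stratified CEGIS succeeds whenever such a solution exists.

**Remark 3.2.** Rules cover $k$-induction, backward invariants, history variables holding earlier states, and self-composition with an unknown scheduler. They do not cover transformations that put arithmetic into the clauses. Some such restriction is necessary for any lower bound. With arithmetic, three clauses could simply state that $\mathit{Init}$, $\mathit{Step}$ and $\mathit{Bad}$ are contained in those of a given safe program.

### 3.3 Two simplifications

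**Lemma 3.3.** *For every sound function-free rule there is a sound function-free rule of the same arity, without Booleans or well-foundedness declarations, that certifies at least the same programs. Horn rules remain Horn.*

*Proof.* Replace each declaration that $W$ is well-founded by clauses saying that $W$ is contained in a fresh transitive, irreflexive predicate. The ranking function of Definition 3.1 gives a definable interpretation of this predicate.

Suppose the new rule had a solution on an unsafe system. Restrict it to the states of one error path. The clauses still hold, since they are universal and function-free. Each $W$ is now acyclic on a finite set, hence well-founded. This contradicts soundness of the original rule.

Finally, instantiate all Boolean variables, using one predicate variable for each valuation of the Boolean arguments. ∎

**Lemma 3.4.** *Every sound rule can be made sound and complete, keeping its certified programs and its template solutions. This preserves being function-free, being Horn, and having arity at most $k$ for $k\ge1$.*

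*Proof.* If the rule is Horn, put it in co-CHC form. Take fresh nullary predicate variables $A,B$. Add $\neg A$ to each of its clauses, add $\neg B$ to each clause of a fresh copy of the invariant rule, and include the clause $A\vee B$. The result has a solution exactly when one of the two rules does. The unused rule can be interpreted by empty predicates and constant functions. ∎

Our lower bounds use the unsafe system $\mathsf{Path}_L$. Its states are the *positions* $0,\dots,L$. Only $0$ is initial, only $L$ is bad, and the steps are $u\to u+1$. An *embedding* into a program is an injective map from a set of positions to states that preserves and reflects $\mathit{Init}$, $\mathit{Step}$ and $\mathit{Bad}$.

## 4 Lower Bounds for Function-Free Rules

The states of $\mathsf{Dist}_k$ are the tuples $(x_0,\dots,x_k,c_0,\dots,c_k)$. A state is initial if $\sum x_j=0$ and all $c_j$ are equal. A step takes the least $j$ with $c_j>0$, decrements $c_j$ and doubles $x_j$. A state is bad if all $c_j\le0$ and $\sum x_j\ne0$.

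The states of $\mathsf{Pell}$ are the pairs $(x,y)$. A state is initial if $x>0$ and $y=0$, and bad if $x=0$. A step applies one of

$$A_+=\begin{pmatrix}2&2\\1&2\end{pmatrix},\qquad A_-=\begin{pmatrix}2&-2\\-1&2\end{pmatrix}.$$

Note that $A_-A_+=2I$.

**Theorem 4.1.** *Let $k\ge1$. A sound and complete Horn rule of arity $k+1$ has a template solution on $\mathsf{Dist}_k$. No sound function-free rule of arity at most $k$ certifies $\mathsf{Dist}_k$.*

**Theorem 4.2.** *$\mathsf{Pell}$ is safe, and no sound function-free rule certifies it.*

Both lower bounds follow from the three lemmas below. Throughout this section, rules are simplified as in Lemma 3.3.

### 4.1 Splicing two runs

**Lemma 4.3.** *Let $\sigma$ be a solution, on a program, of a function-free rule with at most $v$ variables per clause. Suppose a family of embeddings of subsets of $\mathsf{Path}_L$ satisfies:*

1. *every set of at most $v$ positions lies in the domain of some member, and*
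2. *for each predicate variable $X$ and tuple $\bar u$, the truth value of $\sigma(X)(f(\bar u))$ is the same for all members $f$ defined on $\bar u$.*

*Then the rule is unsound.*

*Proof.* Give $X(\bar u)$ the common truth value in (2), or an arbitrary one if no member is defined on $\bar u$. For an instance of a clause, choose $f$ defined on all its positions. Each literal has the same truth value as its image under $f$, and the image clause is true. So the rule has a solution on $\mathsf{Path}_L$. ∎

The next lemma lets us choose two vectors that sums with few terms cannot distinguish, whatever powers of two weight the terms. A *sign* is one of $-,0,+$.

**Lemma 4.4.** *Let $\Phi$ be a finite set of integer linear forms on $\mathbb R^r$, let $k\ge1$, and let $\theta\in\mathbb R^r$ have coordinates linearly independent over $\mathbb Q$. There is a neighbourhood of $\theta$ on which every form $\sum_{j=1}^k2^{e_j}\varphi_j$, with $e_j\in\mathbb N$ and $\varphi_j\in\Phi$, has constant sign.*

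*Proof.* It suffices to bound $|\psi(\theta)|/\|\psi\|$ away from zero over the nonzero forms $\psi$ of this kind. We use induction on $k$, for all $\Phi$ at once. The case $k=1$ holds because $\Phi$ is finite and no nonzero integer form vanishes at $\theta$.

Let $k>1$ and suppose the ratio tends to zero along a sequence. Reorder the terms and pass to a subsequence so that the $\varphi_j$ are fixed, $e_1\ge\dots\ge e_k$, and $e_1-e_2$ is constant or tends to infinity.

If $\varphi_1=0$, drop the first term. If $e_1-e_2$ is a constant $\delta$, merge the first two terms into $2^{e_2}(2^\delta\varphi_1+\varphi_2)$. Both cases contradict the induction hypothesis. Otherwise $2^{-e_1}\psi\to\varphi_1\neq0$, so the ratio tends to $|\varphi_1(\theta)|/\|\varphi_1\|>0$, again a contradiction. ∎

Now fix finitely many Presburger relations, each with at most $k$ arguments in $\mathbb Z^d$. By quantifier elimination they are Boolean combinations of atoms

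$$\textstyle\sum_j\ell_j(s_j)+c\ge0\qquad\text{and}\qquad\sum_j\ell_j(s_j)+c\equiv0\pmod m,$$

with one integer linear form $\ell_j$ for each argument. Let $\Lambda$ consist of these forms and the zero form.

Fix also a finite set $\mathcal M$ of integer $d\times r$ matrices. Call $a,a'\in\mathbb Z^r$ *alike* if every form

$$\textstyle\sum_{j=1}^k2^{e_j}\,\ell_j\circ M_j\qquad(e_j\in\mathbb N,\ \ell_j\in\Lambda,\ M_j\in\mathcal M)$$

has the same sign at $a$ and at $a'$.

A *layout* of height $n$ and bound $B$ assigns to each position $u$ of a path:

- a *level* $e_u\in\{0,\dots,n\}$,
- a matrix $M_u\in\mathcal M$, and
- vectors $o_u,l_u,h_u\in\mathbb Z^d$ with $\|l_u\|\le B$.

Given positive integers $Q,g$ and a *cut* $\tau$ with $g\le\tau<n$, define

$$f_\tau(u)=o_u+Q\,\bigl(l_u+2^{e_u}M_u\,a_{\tau,u}+2^nh_u\bigr),\qquad a_{\tau,u}=\begin{cases}a&\text{if }e_u\le\tau,\\a'&\text{if }e_u>\tau.\end{cases}$$

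Let $U_\tau$ be the set of positions whose level is outside $(\tau-g,\tau]$.

**Lemma 4.5.** *Let $a,a'$ be alike, and let $B$ and $v$ be given. There is $g$ such that, for every layout of height $n=(v+1)g+1$ and bound $B$, there is $Q$ for which the cuts $g,2g,\dots,(v+1)g$ satisfy:*

1. *every set of at most $v$ positions lies in some $U_\tau$, and*
2. *if $\bar u$ lies in $U_\tau\cap U_{\tau'}$, each fixed relation has the same truth value at $f_\tau(\bar u)$ and $f_{\tau'}(\bar u)$.*

*Proof.* The $v+1$ intervals $(\tau-g,\tau]$ are disjoint, which gives (1).

Let $C$ be $2k$ times the maximum of $|\ell(l)|$, $|\ell(Ma)|$ and $|\ell(Ma')|$ over $\ell\in\Lambda$, $M\in\mathcal M$ and $\|l\|\le B$. Choose $g\geq 1$ with $2^g>C$.

At $f_\tau(\bar u)$, the left side of an atom equals $\delta+QV_\tau$, where $\delta=c+\sum_j\ell_j(o_{u_j})$ and

$$V_\tau=\sum_j\Bigl(\ell_j(l_{u_j})+2^{e_{u_j}}\ell_j(M_{u_j}a_{\tau,u_j})+2^n\ell_j(h_{u_j})\Bigr).$$

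Choose $Q$ divisible by all moduli and larger than all the finitely many values $|\delta|$. Congruence atoms then do not depend on the cut. Inequality atoms depend on it only through the sign of $V_\tau$.

Let $\tau<\tau'$. For either cut, split $V$ as $\alpha+\beta+\gamma$, where:

- $\alpha$ collects the $l$-terms and the $M$-terms of level at most $\tau$,
- $\beta$ collects the $M$-terms with level in $(\tau,\tau']$, and
- $\gamma$ collects the remaining terms.

The values $\alpha$ and $\gamma$ are the same for both cuts. The two values of $\beta$ have the same sign because $a,a'$ are alike.

Since $\bar u$ lies in $U_\tau\cap U_{\tau'}$, we have $|\alpha|\le C2^{\tau-g}<2^\tau$ and $|\alpha|+|\beta|\le C2^{\tau'-g}<2^{\tau'}$. Also, $2^\tau$ divides $\beta$ and $2^{\tau'}$ divides $\gamma$. So the sign of $V$ is that of the first nonzero number among $\gamma,\beta,\alpha$, or zero if there is none. It is therefore the same for both cuts. ∎

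To refute a rule with a given solution, it now suffices to find alike vectors and a layout for which each $f_\tau$ is an embedding on $U_\tau$. The bound $B$ must not depend on $n$, and the embedding property must hold for every $Q\ge1$.

### 4.2 Proof of Theorem 4.1

*Upper bound.* We use a variant of self-composition with a scheduler [11, 17, 20]. For $J\subseteq\{0,\dots,k\}$, let $\bar s^J$ be $\bar s=(s_0,\dots,s_k)$ with $s_i$ replaced by $t_i$ for each $i\in J$. The rule consists of

$$\mathit{Init}(s)\Rightarrow X(s,\dots,s),\qquad X(s,\dots,s)\Rightarrow\neg \mathit{Bad}(s),$$

$$X(\bar s)\wedge\bigvee_i\neg \mathit{Bad}(s_i)\wedge\bigwedge_i\bigl(\mathit{Bad}(s_i)\vee \mathit{Step}(s_i,t_i)\bigr)\ \Rightarrow\ \bigvee_{J\ne\emptyset}\Bigl(X(\bar s^J)\wedge\bigwedge_{i\in J}\neg \mathit{Bad}(s_i)\Bigr).$$

These are co-CHCs. On a safe system, the set of all tuples of reachable states is a solution, so the rule is complete.

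For soundness, suppose a solution exists and $r_0,\dots,r_L$ is an error path on which only $r_L$ is bad. Among index tuples with $X(r_{u_0},\dots,r_{u_k})$, choose one of maximal sum. One exists by the first clause. By the second clause not all indices equal $L$. The third clause then gives a tuple of larger sum, a contradiction.

On $\mathsf{Dist}_k$, write $x^i_j,c^i_j$ for the components of $s_i$, and take

$$X(\bar s):\qquad c^0_0=c^1_1=\dots=c^k_k\ \wedge\ x^0_0+x^1_1+\dots+x^k_k=0.$$

The first two clauses hold. For the third, suppose some non-bad copy $i$ takes a step of a loop other than loop $i$. Then $J=\{i\}$ preserves $X$. Otherwise every non-bad copy takes a step of its own loop. There is such a copy, so the common counter value is positive and no copy is bad. Then $J=\{0,\dots,k\}$ preserves $X$.

*Lower bound.* Suppose a function-free rule of arity at most $k$ certifies $\mathsf{Dist}_k$, and fix the relations of its solution. Let $\mathcal M=\{E_0,\dots,E_k\}$, where $E_j$ sends $a\in\mathbb Z^{k+1}$ to the state with $x_j=a_j$ and all other components zero.

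Choose $\theta_1,\dots,\theta_k$ linearly independent over $\mathbb Q$, and put $\theta_0=-\sum_{j\ge1}\theta_j$. Any $k$ of these $k+1$ numbers are independent. Each form in the definition of "alike" involves at most $k$ coordinates. Applying Lemma 4.4 to every set of $k$ coordinates gives a neighbourhood of $\theta$ on which all these forms have constant sign. It contains rational points with zero sum and rational points with nonzero sum. Clearing denominators gives alike vectors $a,a'$ with $\sum a_j=0$ and $\sum a'_j\ne0$.

Let $L=(k+1)n$. Write each position $u<L$ as $jn+e$ with $0\le e<n$, and use $(j,e)=(k,n)$ for $u=L$. Set

$$e_u=e,\qquad M_u=E_j,\qquad l_u=\sum_{i>j}E_ia,\qquad h_u=\sum_{i<j}E_ia'.$$

Let $o_u$ have zero $x$-components and counters $c_i=0$ for $i<j$, $c_j=n-e$, and $c_i=n$ for $i>j$. The vectors $l_u$ are bounded independently of $n$.

In $f_\tau(u)$, the component $x_i$ equals $Q2^{n-c_i}a_i$ if $n-c_i\le\tau$, and $Q2^{n-c_i}a'_i$ otherwise. Hence $f_\tau(u)\to f_\tau(u+1)$ is a step unless $e_u=\tau$, and such $u$ are outside $U_\tau$. The counters determine the position and its successor, so $f_\tau$ is injective and there are no other steps.

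The counters are all equal only at $0$ and $L$, and all zero only at $L$. The sum of the $x_i$ is zero at $0$ and nonzero at $L$. So exactly position $0$ is initial and exactly position $L$ is bad. Thus $f_\tau$ is an embedding on $U_\tau$, and Lemmas 4.5 and 4.3 show that the rule is unsound. ∎

### 4.3 Proof of Theorem 4.2

Both $A_+$ and $A_-$ double $q(x,y)=x^2-2y^2$. Initial states have $q>0$ and bad states have $q\le0$, so the program is safe.

Suppose a function-free rule certifies it. Fix the relations of the solution, and let $k\ge1$ bound their arity. Take $\mathcal M=\{0,I,A_+\}$.

The matrix $A_+$ multiplies $x+\sqrt2y$ by $2+\sqrt2$ and $x-\sqrt2y$ by $2-\sqrt2$. So the directions of

$$a=A_+^m(1,0)\qquad\text{and}\qquad a'=A_+^m(0,1)$$

both tend to that of $(\sqrt2,1)$ as $m\to\infty$. By Lemma 4.4 we can fix $m\ge1$ so that $a,a'$ are alike.

The layout has three consecutive parts. Vectors and matrices not mentioned are zero.

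1. There are $m$ positions of level $0$, with $l_u=A_+^i(1,0)$ for $i=0,\dots,m-1$.
2. For each $e=0,\dots,n-1$ there are two positions of level $e$, first with $M_u=I$ and then with $M_u=A_+$.
3. There are $m+1$ positions of level $n$, with $h_u=A_-^ia'$ for $i=0,\dots,m$.

The vectors $l_u$ do not depend on $n$. Since $A_-A_+=2I$, the map $f_\tau$ sends the positions of level at most $\tau$ to a run starting at $Q(1,0)$. It sends the other positions to a run ending at $Q2^{n+m}(0,1)$. The last position of the first run has level $\tau$, so it is outside $U_\tau$.

The value of $q$ is positive on the first run, negative on the second, and doubles at every step of the program. Hence all these states are distinct, and steps join only consecutive states of the same run.

An initial state can occur only on the first run. Its states are positive multiples of vectors $A_+^i(1,0)$, with $i=0$ only at the first position, and $y>0$ when $i\ge1$. A bad state can occur only on the second run. Its states are positive multiples of vectors $A_+^i(0,1)$, with $i=0$ only at the last position, and $x>0$ when $i\ge1$.

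So $f_\tau$ is an embedding on $U_\tau$, and the rule is unsound by Lemmas 4.5 and 4.3. ∎

**Remark 4.6.** Theorem 4.2 also covers function-free rules that are given finitely many further Presburger relations, such as the two branches, an order on states, or the graph of addition. The rule may assume finitely many true universal, function-free axioms about them, provided it is sound in all structures satisfying those axioms. Indeed, the relations can be treated as predicate variables and the axioms as clauses.

## 5 A Lower Bound for Horn Rules

The states of $\mathsf{Grid}$ are the tuples $(x,y,n,w,i,j,c,p)$. A state is initial if $w\ge1$, $y=x$ and $i=j=c=p=0$. It is bad if $i\ge n$, $c=w$ and $p=1$. There are two kinds of step, and components not mentioned are unchanged.

- A *read* requires $i<n$ and $0\le j<w$. It has $y=2y'+\beta$ with $\beta\in\{0,1\}$, and $i'=i+1$. It sets $j'=j+1$ if $j+1<w$, and $j'=0$ otherwise. It sets $p'=1-p$ if $\beta=1$ and $c\in\{j,w\}$.
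- A *restart* requires $i\ge n$ and $c<w$. It sets $c'=c+1$, $y'=x$ and $i'=j'=0$.

**Theorem 5.1.** *A sound and complete function-free rule of arity 2, without well-founded predicates, has a template solution on $\mathsf{Grid}$. No sound Horn rule certifies $\mathsf{Grid}$.*

We prove the two statements in turn.

### 5.1 A double-counting rule

Write $\oplus$ for exclusive or, and abbreviate $P(s)\oplus P(s')$ by $\mathit{Flip}(s,s')$. The rule is:

1. $\mathit{Init}(s)\Rightarrow K(s,s)\wedge A(s)\wedge\neg P(s)$
2. $K(r,s)\wedge R(s)\wedge \mathit{Step}(s,s')\Rightarrow K(r,s')$
3. $K(r,s)\wedge\neg R(s)\wedge \mathit{Step}(s,s')\Rightarrow K(s',s')\wedge N(r,s')\wedge\neg \mathit{Flip}(s,s')$
4. $N(s,t)\Rightarrow(R(s)\Leftrightarrow R(t))$
5. $N(s,t)\wedge R(s)\wedge \mathit{Step}(s,s')\wedge \mathit{Step}(t,t')\Rightarrow N(s',t')\wedge\bigl(\mathit{Flip}(s,s')\Leftrightarrow (G(s,s')\oplus G(t,t'))\bigr)$
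6. $A(s)\wedge R(s)\wedge \mathit{Step}(s,s')\Rightarrow A(s')\wedge\neg G(s,s')$
7. $Z(s')\wedge R(s)\wedge \mathit{Step}(s,s')\Rightarrow Z(s)\wedge\bigl(\mathit{Flip}(s,s')\Leftrightarrow G(s,s')\bigr)$
8. $\mathit{Bad}(s)\Rightarrow\neg R(s)\wedge Z(s)\wedge P(s)$

*Soundness.* Suppose a solution and an error path exist. Split the path after each state where $R$ fails. By (8) this includes the last state. Call the pieces *passes* $0,\dots,z$.

By (1)–(3), $K$ relates the first state of a pass to each state of that pass, and $N$ relates the first states of consecutive passes. Also, $P$ does not change between passes. By (4) and (5), consecutive passes have equal length and $N$ relates their corresponding states.

Let $f_{c,i}$ and $g_{c,i}$ be the values of $\mathit{Flip}$ and $G$ on step $i$ of pass $c$. Then:

- $g_{0,i}=0$, by (1) and (6);
- $f_{c,i}=g_{c,i}\oplus g_{c+1,i}$ for $c<z$, by (5); and
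- $f_{z,i}=g_{z,i}$, by (8) and (7).

So $\bigoplus_cf_{c,i}=0$ for each $i$, and $P$ has the same value at both ends of the path. This contradicts (1) and (8).

*A template solution.* Interpret $R$ as $i<n$, $A$ as $c=0$, $Z$ as $c=w$, and $P$ as $p\ge1$. Interpret the binary predicates as follows.

- $K(r,s)$ says that $r,s$ agree on $x,n,w,c$, and $r$ satisfies $y=x$ and $i=j=0$.
- $N(s,t)$ says that $s,t$ agree on $x,y,n,w,i,j$, and $c(t)=c(s)+1\le w$.
- $G(s,s')$ is $y=2y'+1\wedge j<c$.

Clauses (1)–(4) and (8) follow directly from the definitions. In (5), both steps read the same bit, $c(s)<w$, and $j=c$ is equivalent to $(j<c)\oplus(j<c+1)$. Clauses (6) and (7) follow from the guard $0\le j<w$. Lemma 3.4 makes the rule complete.

### 5.2 No Horn rule suffices

Suppose a Horn rule has a Presburger solution $\sigma$ on $\mathsf{Grid}$. We may assume that it consists of CHCs without Booleans, with at most $v\ge1$ variables per clause. Write $\sigma$ without quantifiers. Let $C$ bound the sum of the absolute values of the coefficients in each atom. Let $2^\alpha q$, with $q$ odd, be a common multiple of the moduli.

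Choose $\rho\ge1$ with $2^\rho\equiv1\pmod q$, and set

$$\pi=2^\alpha\sum_{t=0}^{q-1}2^{\rho t}.$$

Then $\pi$ is divisible by every modulus and has an odd number of binary ones. Write $\mathrm{bit}_t$ for the binary digit of weight $2^t$. Choose $h$ with $2^h>\max(\pi,C)$, and put

$$m=2v,\qquad w=mh,\qquad n=(m+1)w.$$

For a 0/1 matrix $b$ with rows $0\le r\le m$ and columns $0\le z<m$, define

$$x_b=2^T+\sum_{r,z}b_{rz}\,\pi\,2^{rw+zh}.$$

Here $T\ge n$ is a large number fixed in Lemma 5.3. The summands occupy disjoint ranges of bits.

The positions of our path are the pairs $u=(c,i)$ with $0\le c\le w$ and $0\le i\le n$, in lexicographic order. The state $f_b(u)$ has these values of $n,w,c,i$, and has $x=x_b$, $y=\lfloor x_b/2^i\rfloor$ and $j=i\bmod w$. Its component $p\in\{0,1\}$ is the parity of

$$\sum_{c'<c}\mathrm{bit}_{c'\bmod h}(\pi)+\sum_{\substack{i'<i\\ i'\equiv c\ (\mathrm{mod}\ w)}}\mathrm{bit}_{i'}(x_b)\qquad\text{if }c<w,$$

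$$m+\lfloor i/w\rfloor+\sum_{w\lfloor i/w\rfloor\le i'<i}\mathrm{bit}_{i'}(x_b)\qquad\text{if }c=w.$$

Thus $p$ is computed as if each finished column or row of $b$ contained exactly one 1.

The *lines* of $u$ are row $\lfloor i/w\rfloor$ of the matrix, if $i<n$, and column $\lfloor c/h\rfloor$, if $c<w$. The component $p$ depends only on entries in these lines. A *matching* is a matrix with at most one 1 in every row and column. It *covers* $u$ if each line of $u$ contains a 1.

**Lemma 5.2.** *If $b$ is a matching, then $f_b$ is an embedding on the positions that $b$ covers.*

*Proof.* The components $c,i$ determine the position and its successor. So $f_b$ is injective and steps can join only consecutive positions. The first state has $p=0$, and the last has $p\equiv m+(m+1)\equiv1$. They are the only initial and the only bad state, respectively.

It remains to check the step out of a covered position. All components other than $p$ evolve correctly by definition. So does $p$, except possibly in two cases.

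At a restart from $(c,n)$, column $\lfloor c/h\rfloor$ contains exactly one 1. The second sum in the first formula is therefore $\mathrm{bit}_{c\bmod h}(\pi)$, and $p$ is unchanged. For $c=w-1$ we also use $\sum_{c'<w}\mathrm{bit}_{c'\bmod h}(\pi)=mq\equiv m\pmod 2$.

At a read with $c=w$ that finishes a row, that row contains exactly one copy of $\pi$. Its bits have odd sum, which matches the increase of $\lfloor i/w\rfloor$. ∎

**Lemma 5.3.** *For sufficiently large $T$ the following holds. If $b,b'$ agree on all lines of the positions in $\bar u$, then each relation $\sigma(X)$ has the same truth value at $f_b(\bar u)$ and $f_{b'}(\bar u)$.*

*Proof.* Consider one atom. Components other than $x,y$ are the same for $b$ and $b'$. The $x$- and $y$-components contribute

$$S(b)=\sum_t\gamma_t\lfloor x_b/2^{i_t}\rfloor,$$

where $\sum|\gamma_t|\le C$ and each $i_t$ is zero or the $i$-component of a position in $\bar u$. Let $\kappa=\sum_t\gamma_t2^{-i_t}$.

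Take an entry $(r,z)$ where $b,b'$ differ, and let $e=rw+zh$. Row $r$ is not a line of any position in $\bar u$, so no $i_t$ lies strictly between $e$ and $e+h$. The summands of $x_b$ occupy disjoint bits, so changing this entry changes $S$ by $\pm\pi\eta$, where

$$\eta=\sum_{i_t\le e}\gamma_t2^{e-i_t}\in\mathbb Z.$$

Every modulus divides $\pi$, so congruence atoms are unaffected.

For an inequality with $\kappa=0$, we have $|\eta|=\bigl|\sum_{i_t\ge e+h}\gamma_t2^{e-i_t}\bigr|\le C2^{-h}<1$. Hence $\eta=0$ for every such entry, and $S(b)=S(b')$.

For an inequality with $\kappa\ne0$, we have $|\kappa|\ge2^{-n}$. Its left side is $\kappa2^T$ plus a quantity bounded independently of $T$, $b$ and $\bar u$. For large $T$ its sign is that of $\kappa$. ∎

We now define a solution on the path:

$$X(\bar u)\quad:\Longleftrightarrow\quad\sigma(X)(f_b(\bar u))\text{ holds for every matching }b\text{ that covers }\bar u.$$

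Consider a clause instance whose background literals are all false and whose body atoms are all true. Let $b$ be any matching that covers the positions of the head, or the empty matching if there is no head.

Delete the 1s of $b$ that lie on no line of the head. Then, as long as some line of a position in the instance has no 1, add one to it, keeping a matching. At most $2v=m$ lines are involved, so fewer than $m$ ones are present before each addition. A free row and a free column are therefore available. The resulting matching $b'$ covers the whole instance and agrees with $b$ on the lines of the head.

Under $f_{b'}$, the background literals are false by Lemma 5.2, and the body atoms are true by definition. Since $\sigma$ is a solution, the clause has a head, and the head is true under $f_{b'}$. By Lemma 5.3 it is true under $f_b$. As $b$ was arbitrary, the head is true on the path.

The rule thus has a solution on an unsafe system. This proves Theorem 5.1. ∎

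**Remark 5.4.** The exclusion of well-founded predicates from Horn rules is needed. Take any function-free rule simplified as in Lemma 3.3. Replace each literal $X(\bar s)$ by $W_X((\top,\bar s),(\bot,\bar s))$ and each literal $\neg X(\bar s)$ by $W_X((\bot,\bar s),(\top,\bar s))$, with $W_X$ well-founded. The two atoms cannot both hold, so soundness is preserved. A solution transfers using ranking functions with values 0 and 1. Hence co-CHCs with well-founded predicates certify the same programs as arbitrary function-free rules.

## 6 Rules with Function Variables

**Theorem 6.1.** *One sound rule certifies every program in a set $\mathcal S$ if and only if $\mathcal S$ is contained in a recursively enumerable set of safe programs. In that case the rule can be chosen complete, with one well-founded predicate variable, and with a template solution on every program in $\mathcal S$.*

*Proof.* Presburger arithmetic is decidable. We can therefore enumerate the programs certified by a fixed rule, by enumerating and checking definitions of solutions and ranking functions. If the rule is sound, these programs are safe.

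Conversely, let $P_0,P_1,\dots$ be a computable sequence of safe programs that includes $\mathcal S$. Their dimensions may be unbounded. The rule will guess an index and integer coordinates for the states, and then check the system against the indexed program.

*Arithmetic.* Take function variables $+$, $-$, $0$, $1$, a constant $\mathit{idx}$, and unary $\mathit{hd}$ and $\mathit{rot}$. Take predicate variables $<$ and $\mathit{Nat}$, and a well-founded $W$. Include the universal axioms of a totally ordered abelian group with $0<1$, together with

$$\mathit{Nat}(\mathit{idx}),\qquad \mathit{Nat}(\mathit{hd}(s))\vee \mathit{Nat}(-\mathit{hd}(s)),$$

$$\mathit{Nat}(s)\Rightarrow s=0\vee\bigl(\mathit{Nat}(s-1)\wedge W(s,s-1)\bigr).$$

In any solution, $z\mapsto z\cdot1$ embeds the ordered group $\mathbb Z$. By well-foundedness, each element of $\mathit{Nat}$ is $z\cdot1$ for some $z\in\mathbb N$. So $\mathit{idx}=e\cdot1$ for a natural number $e$. Each state $s$ also has integer coordinates $\kappa_0(s),\kappa_1(s),\dots$, defined by $\mathit{hd}(\mathit{rot}^i(s))=\kappa_i(s)\cdot1$. Let $d$ be the dimension of $P_e$, and write $\kappa=(\kappa_0,\dots,\kappa_{d-1})$.

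*An interpreter.* Fix a deterministic flowchart with finitely many registers. Its assignments use the function variables and its tests use $<$ and $=$. It starts with states $s,t$ in two read-only registers and $0$ in the others. It does the following.

1. Using some registers as counters, it computes a code of $P_e$ from $\mathit{idx}$. Counter machines can carry out this and all later operations on the code [14].
2. It evaluates each inequality of $P_e$ at $\kappa(s),\kappa(t)$. To add $\gamma\,\kappa_i(s)$ to an accumulator, it applies $\mathit{rot}$ to a copy of $s$ $i$ times, and then adds or subtracts $\mathit{hd}$ of the result $|\gamma|$ times. Coordinates of $t$ and constants are handled in the same way.
3. It halts in one of eight locations. The location records the truth values $\beta_1,\beta_2,\beta_3$ of the initial condition of $P_e$ at $\kappa(s)$, its step relation at $(\kappa(s),\kappa(t))$, and its error condition at $\kappa(s)$.

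The flowchart does not depend on $e$, and its running time is bounded by a function of $e$ alone.

Add a predicate variable over the registers for each location. Add the usual clauses saying that these predicates contain all start configurations and are closed under the instructions. For each final location, add clauses saying that its predicate implies

$$(\mathit{Init}(s)\Rightarrow\beta_1)\wedge(\mathit{Step}(s,t)\Rightarrow\beta_2)\wedge(\mathit{Bad}(s)\Rightarrow\beta_3).$$

*Soundness.* In any solution, the final configuration of the run on $(s,t)$ satisfies the predicate of its location. So $\kappa$ maps initial states, steps and bad states to those of $P_e$. Since $P_e$ is safe, so is the system.

*A template solution on $P_e$.* Give $\mathbb Z^d$ its usual addition and the lexicographic order. Put $1=(1,0,\dots,0)$, $\mathit{idx}=e\cdot1$ and $\mathit{hd}(s)=s_1\cdot1$. Let $\mathit{rot}$ be the cyclic left shift. Take $\mathit{Nat}=\mathbb N\cdot1$, and let $W(s,t)$ be $s_1\ge0\wedge s_1>t_1$. Then $\kappa$ is the identity.

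Interpret each location by its reachable configurations. As the running time is bounded, they arise from finitely many paths through the flowchart. Along each path, the registers are integer affine functions of $s,t$, and the tests are Boolean combinations of linear inequalities. Since $s,t$ remain in their registers, this describes the reachable configurations without quantifiers or congruences.

Finally, Lemma 3.4 makes the rule complete. ∎

**Corollary 6.2.** *We have $\mathsf{INV}\subsetneq\mathsf{HORN}\subsetneq\mathsf{FF}\subsetneq\mathsf{ALL}$, and $\mathsf{ALL}$ is the set of safe programs. No single sound function-free rule certifies all of $\mathsf{HORN}$, and no single sound rule certifies all safe programs.*

*Proof.* Theorem 6.1, applied to singletons, identifies $\mathsf{ALL}$. The programs $\mathsf{Dist}_1$, $\mathsf{Grid}$ and $\mathsf{Pell}$ witness the three strict inclusions. A sound function-free rule of arity at most $k$ misses $\mathsf{Dist}_k$. The safe programs are not recursively enumerable, because safety expresses non-halting of counter machines [14]. ∎

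## 7 Related Work

Our starting point is the framework of Unno et al. [19]. Tsukada [18] compares fixpoint logics and extensions of CHCs by the recursion-theoretic complexity of their semantic problems. That measure does not distinguish our rules, since all sound and complete rules define the same property. Kura and Unno [13] give a new reduction from μCLP and compare it with earlier ones through games. Those reductions differ in their treatment of least fixpoints, whereas the limits shown here arise for a query that has none.

The gap between semantic and linear solutions is well known. Rümmer, Hojjat and Kuncak [15] exhibit satisfiable CHCs with no Presburger solution. De Angelis et al. [5] prove a similar limitation and show that transforming the clauses can overcome it. Predicate pairing and related transformations are surveyed in [6]. An example of this kind defeats one clause set and leaves open whether another encoding would succeed. Theorems 4.2 and 5.1 exclude every encoding in the respective class.

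Work on relational verification shows that aligning several executions can make linear invariants sufficient. Shemer et al. [17] infer an alignment together with an invariant. Farzan and Vandikas [8] search over reductions, with distributivity of multiplication as a motivating example. Unno, Terauchi and Koskinen [20] express the search for a scheduler with non-Horn constraints, and Itzhaky, Shoham and Vizel [11] show how to express it with CHCs. The upper bound in Theorem 4.1 adapts these ideas, and our contribution there is the matching lower bound. Theorem 5.1 shows that a passage from non-Horn to Horn rules cannot preserve linear solutions in general, even for safety.

Several proof ideas come from logic. Cutting and pasting structures against existential second-order sentences goes back to Fagin [7], and Ajtai [1] proved an arity hierarchy for such sentences. Those results concern expressibility. In our setting arity one already expresses the property, and the hierarchy comes from requiring definable witnesses. The solution built in Section 5.2 follows the existential pebble game of Kolaitis and Vardi [12], with the standard pigeonhole strategy (see [2]). The inability of Datalog to count is studied by Feder and Vardi [9]. Domination by the largest power of two, used in Section 4.1, is familiar from Semenov's work [16]. Theorem 6.1 is close in spirit to finite axiomatization with additional predicates [4], with the added requirement that the witnesses fit linear templates.

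## 8 Conclusion

We have determined how far theory-independent reductions can extend linear-template verification of safety for integer programs. Without function variables there is no best reduction. Each additional state argument helps, non-Horn clauses help further, and a two-variable loop still escapes every rule. With function variables and one well-founded predicate, any recursively enumerable set of safe programs can be covered.

The rule of Theorem 6.1 shows what is possible in principle. We do not expect its solutions to be easy to synthesize, and it would be useful to find small rules with function variables that cover natural program classes. Our lower bounds are specific to Presburger solutions. In particular, $\mathsf{Pell}$ has a quadratic invariant, and we leave open whether the same strict inclusions hold for polynomial templates.
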